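# Which Complier Groups Can Be Counted? A Converse for Targeting Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment follows an additive random utility model, Lee and Salanié (2026) show that instruments which target treatments identify the sizes of some complier groups. We ask which other discrete instruments could do so, and we give a complete answer. With three treatments, the size of every response-group can be identified by adding finitely many instrument values. With four or more, this is possible for a pattern of choices if and only if it describes the joint compliers to a set of single-treatment subsidies. We also find all instruments that identify the size of each of their own response-groups. With four or more treatments they are the mirror image of targeting: starting from one instrument value, each of the others discourages a single treatment. With three treatments there are more, including the Moving to Opportunity design. In all of these designs, the sharp bounds on complier treatment effects have a closed form.

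## Introduction

With a binary treatment and a monotone binary instrument, the first stage reveals how many compliers there are. This number is needed to describe the compliers and to weight or bound their treatment effects. With several unordered treatments there are many kinds of compliers, and the first stage may not reveal their numbers.

Lee and Salanié (2026, hereafter LS) approach this problem through an additive random utility model (ARUM) and the notion of targeting. Under their strongest assumption, universal targeting, each instrument value other than the control subsidizes a single treatment. Their examples behave quite differently from one another. All group sizes are identified when one treatment is targeted (their Proposition 5). One restriction is missing in the $3\times3$ model, where two are targeted (Proposition 8). Yet all sizes are identified again in Pinto's (2021) model of Moving to Opportunity (MTO), where one voucher subsidizes two treatments (Proposition 13).

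Is targeting, then, only a convenient simplification? Could another pattern of subsidies, perhaps with many more instrument values, count groups that targeting cannot? We answer for every ARUM and every discrete instrument. Call a group *recoverable* if some instrument with finitely many values identifies its size.

- The only obstacle to recovery is a *swap*, which involves two margins of choice with no treatment in common (Proposition 1). With three treatments there are no swaps, and every group is recoverable.
- With four or more treatments, a pattern of choices is recoverable if and only if it describes those who would comply with each of several single-treatment subsidies. A factorial design in these subsidies is then necessary and sufficient (Proposition 2). In this sense targeting cannot be avoided.
- With four or more treatments, exactly three families of designs have all their groups recoverable (Proposition 4). Only designs that discourage one treatment at a time identify all their groups as they stand (Proposition 5).
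- An elemental group can be identified by its own design in only three ways. All three appear in LS, and the one in MTO requires exactly three treatments (Proposition 6).

The closest earlier results are linear-algebraic. Heckman and Pinto (2018) give rank conditions for the identification of group sizes, and Navjeevan, Pinto and Santos (2023) give a necessary and sufficient condition in a wider class of models. Goff (2024) does the same for average outcomes, and enumerates the binary and ternary cases by computer. These criteria take a list of response-groups as input and check one model at a time. They do not say which ARUMs pass, or whether a failure can be repaired, since each new instrument value splits the groups as well as adding equations. Bai, Huang and Tabord-Meehan (2026) derive sharp testable implications and bounds on substitution patterns for encouragement designs. Kaji (2026) shows that margin-specific effects are not identified under several forms of monotone compliance, and proposes to elicit preferences instead.

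Several of our ideas have precedents elsewhere. When menus vary rather than subsidies, the distribution of rankings is identified with three alternatives but not with four (Fishburn, 1998). Caradonna and Turansick (2024) describe that failure through exchanges between rankings, which our swaps resemble. In an ARUM, however, a continuum of subsidies identifies the whole distribution of utility differences, and de Palma and Kilani (2011) write transition probabilities as integrals of choice probabilities. We determine when finitely many choice probabilities suffice. Our proofs borrow the tropical segments of Develin and Sturmfels (2004), and the idea of writing a polyhedron as a signed sum of cones at its corners (Lawrence, 1991).

Section 1 sets out the model. Section 2 characterizes recoverable groups. Section 3 classifies designs and draws the consequences for targeting and for treatment effects. All proofs are in the Appendices.

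## 1 The Framework

There are $J\ge3$ treatments $t\in\mathcal T=\{0,\dots,J-1\}$. We identify an instrument value with the vector $z\in\mathbb R^J$ of mean values that it gives to the treatments, and we call it an *arm*. Vectors that differ by a constant are the same arm. A *design* $\mathcal Z$ is a finite, non-empty set of arms. We write $e_t$ for the $t$-th unit vector.

**Assumption 1 (ARUM).** Under any arm $z$, observation $i$ takes the treatment $T_i(z)=\arg\max_t\,(z(t)+u_{it})$. The vector $u_i$ has a density and has full support on $\mathbb R^J$.

**Assumption 2 (Valid instruments).** The potential outcomes $Y_i(t)$ are integrable. The instrument $Z_i$ has support $\mathcal Z$ and is independent of $(u_i,Y_i(\cdot))$. We observe $Z_i$, $T_i=T_i(Z_i)$ and $Y_i=Y_i(T_i)$.

LS only assume mean independence of the outcomes. We assume full independence and we treat the arms as known; both choices strengthen our negative results. Among the positive results, only Proposition 8 uses full independence.

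Let $D_{zt}=\mathbf 1(T_i(z)=t)$, a function of $u_i$. Its mean is the propensity score $P(t|z)$, and we write $P(S|z)=\sum_{t\in S}P(t|z)$.

To recall the terms of LS, normalize $z(0)=0$. An arm *targets* $t$ if it maximizes $z(t)$ over the design and some other arm does not. *Universal targeting* with a control arm $a$ is the design $\{a\}\cup\{a+\delta_te_t:t\in\mathcal T^*\}$, where $0\notin\mathcal T^*$ and $\delta_t>0$.

### 1.1 Groups and Weights

**Definition 1 (Groups and weights).** For a response-vector $R\in\mathcal T^{\mathcal Z}$, let $C_R$ be the set of $u$ at which $R(z)$ is the unique best treatment under every $z\in\mathcal Z$.

- The non-empty sets $C_R$ are the *elemental groups* of $\mathcal Z$.
- A *pattern group* is an elemental group of a non-empty subset of $\mathcal Z$, such as $C_{0*2}$ in the notation of LS.
- A *weight* of $\mathcal Z$ is a real function $w$ that is constant on each elemental group. We write $w(R)$ for its value on $C_R$.

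**Definition 2 (Identified and recoverable weights).** A design $\mathcal Z'$ *identifies* a weight $w$ if any two populations that satisfy Assumptions 1 and 2, and generate the same data under $\mathcal Z'$, have the same $\mathbb E\,w$. The weight is *recoverable* if some design identifies it.

We apply both terms to a group through its indicator, so they always refer to its size.

Part (i) of the next lemma is the familiar criterion of Heckman and Pinto (2018) and Navjeevan, Pinto and Santos (2023). Part (ii) uses the ARUM.

**Lemma 1 (Identifying formulas are unique).**

(i) *A design $\mathcal Z'$ identifies $w$ if and only if $w=k+\sum_{z\in\mathcal Z'}\sum_{t\ne0}\alpha_z(t)D_{zt}$ almost everywhere, for some constants $k$ and $\alpha_z(t)$.*

(ii) *The constant $1$ and the functions $D_{zt}$, for all arms $z$ and all $t\neq0$, are linearly independent.*

A recoverable weight therefore has a single identifying formula. We call the arms that appear in it the *required arms*. A design identifies the weight if and only if it contains them all. Moreover, the propensity scores always supply exactly $|\mathcal Z|(J-1)+1$ independent equations, counting the adding-up constraint.

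### 1.2 Three Examples

**Example 1 (The $3\times3$ model).** The arms are $a$, $a+\delta_1e_1$ and $a+\delta_2e_2$. There are eight elemental groups and seven equations. The sizes of $C_{000},C_{010},C_{002}$ and $C_{012}$ are not identified.

**Example 2 (MTO).** The treatments are high-, low- and medium-poverty neighborhoods $h,l,m$. The arms are $a$, $a+\delta e_l$ and $a+\delta(e_l+e_m)$. There are seven groups and seven equations.

**Example 3 (A voucher valid at two providers).** Let $J=4$, with arms $a$ and $a+\delta(e_2+e_3)$. There are four groups of always-takers and four groups of compliers, $C_{02},C_{12},C_{03}$ and $C_{13}$. Again there are eight groups and seven equations.

Examples 1 and 3 each lack one equation. We will see that one more arm supplies it in Example 1, while no finite number of arms does in Example 3.

## 2 Recoverable Groups

### 2.1 Swaps

In Example 3, replacing one member of $C_{02}$ and one of $C_{13}$ with one member of $C_{12}$ and one of $C_{03}$ leaves all propensity scores unchanged. The following definition generalizes this exchange.

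**Definition 3 (Swap).** The response-vectors $R,R_1,R_2,R_{12}$ of four elemental groups form a *swap* if there are four **distinct** treatments $s,t,s',t'$ and non-empty sets of arms $\mathcal Z_1,\mathcal Z_2$ such that:

- $R=s$ on $\mathcal Z_1$ and $R=s'$ on $\mathcal Z_2$;
- $R_1$ is $R$ with $s$ changed to $t$ on $\mathcal Z_1$;
- $R_2$ is $R$ with $s'$ changed to $t'$ on $\mathcal Z_2$;
- $R_{12}$ is $R$ with both changes.

The original design clearly cannot detect a swap. Our first result is that no other design can, and that any ambiguity not generated by swaps can be removed.

**Proposition 1 (Swaps are the only obstacle).** *A weight $w$ of a design $\mathcal Z$ is recoverable if and only if*
$$w(R)+w(R_{12})=w(R_1)+w(R_2)\quad\text{for every swap of }\mathcal Z.\tag{2.1}$$

Condition (2.1) can be checked from the list of response-vectors of the original design. The proof constructs the required arms.

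**Examples 1 and 3 (continued).** The four complier groups of Example 3 form a swap, so none of them is recoverable. In Example 1 the vectors $000,010,002,012$ have the same shape, but their two margins share treatment $0$. They do not form a swap.

### 2.2 Four or More Treatments

**Definition 4 (Joint compliers).** Take an arm $a$, a non-empty set $A\subset\mathcal T$, and subsidies $\delta_t\ge0$ for $t\in A$, of which at most one is zero. The group of *joint compliers* is
$$G(a,\delta,A)=\{T_i(a+\delta_te_t)=t\ \text{ for all }t\in A\}.$$
For $S\subset A$ we write $\delta_S=\sum_{t\in S}\delta_te_t$.

A zero subsidy fixes the treatment taken under $a$. Every elemental group of a universal targeting design has this form: include in $a$ the subsidies that the group turns down. The next proposition gives the converse.

**Proposition 2 (Only joint compliers are recoverable).** *Let $J\ge4$. A pattern group of any design is recoverable if and only if it is a group of joint compliers. For every $J\geq 3$,*
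$$\Pr(G(a,\delta,A))=\sum_{\emptyset\ne S\subset A}(-1)^{|S|+1}P(S\,|\,a+\delta_S),\tag{2.2}$$
*and the required arms are the $a+\delta_S$ with $\emptyset\ne S\subset A$ and $S\ne\mathcal T$.*

Formula (2.2) is inclusion–exclusion. The substance of the proposition is that no other pattern group has an identifying formula, and that joint compliers have no other formula.

### 2.3 Three Treatments

When $J=3$, a pattern group $C$ is a convex polygon, possibly unbounded, in the plane of utility differences. We identify a corner $u$ of $C$ with the arm $v=-u$, which makes that observation indifferent among all treatments.

The two sides that meet at the corner are margins with one treatment in common; call it $t_v$. Near the corner, the members of $C$ rank the treatments under $v$ in either one way or two. Set $\sigma_v=-1$ in the first case and $\sigma_v=1$ in the second.

**Proposition 3 (A corner formula).** *Let $J=3$. Every weight is recoverable. The required arms of a pattern group $C$ are its corners, and*
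$$\Pr(C)=k+\sum_{\text{corners }v}\sigma_vP(t_v|v),\qquad k=\mathbf 1(\text{the pattern is all zeros})-\sum_{v:\,t_v=0}\sigma_v.$$

**Examples 1 and 2 (continued).** In Example 1, $C_{012}$ is a rectangle whose fourth corner is the arm that offers both subsidies. Labeling this arm $3$ gives
$$\Pr(C_{012})=P(0|0)-P(0|1)-P(0|2)+P(0|3).$$
In Example 2, $C_{hlm}$ is a triangle whose corners are the three arms of the experiment.

## 3 Identification

### 3.1 A Classification of Designs

The properties of a whole design turn out to depend only on its pairs of arms.

**Definition 5 (Parent).** An arm $p$ is a *parent* of $z$ if $z=p-be_t$, up to a constant, for some treatment $t$ and some $b\ge0$. In particular, every arm is its own parent.

Two arms have a common parent when, going from one to the other, at most one treatment gains and at most one loses relative to the rest.

**Proposition 4 (Designs whose groups are all recoverable).**

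(i) *All elemental groups of $\mathcal Z$ are recoverable if and only if every two arms of $\mathcal Z$ have a common parent.*

(ii) *If $J\ge4$, this holds if and only if $\mathcal Z$ is of one of three kinds, for some arm $a$ that need not belong to it:*

- *encouragement: every arm is $a+be_t$ for some $t$ and some $b\ge0$;*
- *discouragement: every arm is $a-be_t$ for some $t$ and some $b\ge0$;*
- *see-saw: for two fixed treatments $s\ne t$, the arms are $a+b_ke_s-b'_ke_t$, with $b_k$ and $b'_k$ both non-decreasing in $k$.*

(iii) *If $J=3$, it always holds. A design $\mathcal Z'\supset\mathcal Z$ then identifies all elemental groups of $\mathcal Z$ if and only if it contains a common parent of every two arms of $\mathcal Z$.*

With three treatments, $\binom{|\mathcal Z|}{2}$ new arms thus always suffice. For instance, the ten groups in Figure 2 of LS need three.

For a design to identify its groups without help, it must already contain the parents.

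**Proposition 5 (Designs that identify all their groups).** *The following are equivalent:*

(i) *$\mathcal Z$ identifies all its elemental groups;*

(ii) *$\mathcal Z$ has exactly $|\mathcal Z|(J-1)+1$ elemental groups;*

(iii) *every two arms of $\mathcal Z$ have a common parent in $\mathcal Z$.*

*If $J\ge4$, they are also equivalent to:*

(iv) *one arm of $\mathcal Z$ is a parent of all the others.*

A design of type (iv) may, for instance, offer all subsidies in one arm and withdraw one of them in each other arm. Such experiments are used to measure diversion ratios (Conlon and Mortimer, 2021). The proposition says that with four or more treatments nothing else works.

This accounts for the three examples in LS. In the binary instrument model, the targeting arm is a parent of the control. In the $3\times3$ model, the common parent of the two targeting arms is missing. In MTO, the second arm is a parent of the first, and the third of the second. The first is in turn a parent of the third, because subsidizing $l$ and $m$ equally amounts to taxing $h$. Such a cycle of three arms can only exist with three treatments.

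### 3.2 Single Groups

A design that fails Proposition 5 may still identify some of its elemental groups. There are only three ways in which this can happen.

**Proposition 6 (Identified elemental groups).** *A design identifies one of its elemental groups $C$ if and only if one of the following holds for some of its arms $z,z',z''$, with distinct treatments $s,t,r$ and $\delta>0$.*

(a) *$C=\{T_i(z)=s\}$. Then $\Pr(C)=P(s|z)$.*

(b) *$C=\{T_i(z)=s,\,T_i(z')=t\}$ with $z'=z+\delta e_t$. Then $\Pr(C)=P(s|z)-P(s|z')$.*

(c) *$J=3$ and $C=\{T_i(z)=s,\,T_i(z')=t,\,T_i(z'')=r\}$, with $z'=z+\delta e_t$ and $z''=z'+\delta e_r$. Then $\Pr(C)=1-P(r|z)-P(s|z')-P(t|z'')$.*

*The average $\mathbb E(Y_i(s)\,|\,C)$ is identified in cases (a) and (b). No other average outcome of an elemental group is identified.*

In particular, when $J\ge4$ no design identifies the size of one of its own elemental groups that takes three different treatments.

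### 3.3 Completing a Targeting Design

We can now say exactly what targeting designs lack.

**Proposition 7 (The missing arms).**

(i) *A design identifies the group that takes treatment $0$ under all of its arms if and only if one arm targets every targeted treatment.*

(ii) *A design identifies all elemental groups of the universal targeting design $\{a\}\cup\{a+\delta_te_t:t\in\mathcal T^*\}$ if and only if it contains all $2^{|\mathcal T^*|}$ arms $a+\delta_S$, $S\subset\mathcal T^*$.*

(iii) *The design of Example 1 is contained in a design that identifies all its own elemental groups if and only if $\delta_1/\delta_2$ is rational. If $\delta_1/\delta_2=m/n$ in lowest terms, the smallest such design has $(m+1)(n+1)$ arms.*

By (i), one-to-one targeting of two or more treatments never identifies all group sizes, whether or not it is strict. Parts (ii) and (iii) differ because new arms split the old groups. Part (ii) counts the original groups, while part (iii) also counts the pieces.

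**Example 1 (continued).** LS study an expansion of Head Start with three arms: no offer, a Head Start offer, and an offer from another preschool. Adding an arm with both offers identifies all eight groups, and no collection of other arms can stand in for it. Using that arm *instead of* the no-offer arm gives a three-arm design that identifies all seven of its groups. Neither change requires knowing what an offer is worth to families.

### 3.4 Treatment Effects

The designs of Proposition 5 have a further property. Fix $t$, and sort the observations who ever take $t$ by the set of arms under which they take it. Call the resulting sets *$t$-blocks*. In these designs, the distribution of $Y_i(t)$ is identified on every $t$-block. The trimming argument of Horowitz and Manski (1995) and Lee (2009) then gives sharp bounds.

**Proposition 8 (Sharp bounds on complier effects).** *Suppose that $\mathcal Z$ identifies all its elemental groups. Then the quantile function $Q_{tB}$ of $Y_i(t)$ on each $t$-block $B$ is identified.*

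*Let $C$ be any union of elemental groups that each take both $s$ and $t$, and let $\lambda_B=\Pr(C|B)$. Summing over $t$-blocks, define*
$$\underline\mu_t=\sum_B\frac{\Pr(B)}{\Pr(C)}\int_0^{\lambda_B}Q_{tB}(q)\,dq,\qquad \overline\mu_t=\sum_B\frac{\Pr(B)}{\Pr(C)}\int_{1-\lambda_B}^{1}Q_{tB}(q)\,dq,$$
*and similarly for $s$. The sharp identified set for $\mathbb E(Y_i(t)-Y_i(s)\,|\,C)$ is $[\,\underline\mu_t-\overline\mu_s,\ \overline\mu_t-\underline\mu_s\,]$.*

**Example 2 (continued).** The full compliers $C_{hlm}$ share their $h$-block with $C_{hll}$, their $l$-block with $C_{mlm}$, and their $m$-block with $C_{hhm}$. Proposition 8 bounds all three neighborhood effects for this group, without positive selection or bounded outcomes.

## Concluding Remarks

With four or more treatments, the groups generated by single-treatment subsidies are the only patterns of choice that a discrete instrument can count. Counting them takes a factorial design, whereas withdrawing one subsidy at a time identifies every group that it creates. Models with three treatments are a poor guide here, since any two of their margins share a treatment.

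Our results concern point identification under full support and without restrictions on outcomes. Assuming some groups away, as under one-sided noncompliance, can restore identification. Extra arms can also narrow the bounds on a group that is not recoverable, although they cannot close them.

## Appendix A: Proofs for Sections 1 and 2

We work with $u$ modulo constants. Equalities between functions hold almost everywhere.

An *$\{s,t\}$-wall* is a hyperplane $H=\{u_t-u_s=c\}$. The walls of a design are those with $c=z(s)-z(t)$ for one of its arms $z$. Its weights are locally constant off these walls.

On $H$ we use the coordinates $x_r=u_r-u_s$ for $r\ne s,t$. The *jump* $\Delta_Hw(x)$ is the change in $w$ as $u_t-u_s$ increases through $c$. A *grid function* on $H$ is a function that is constant on the cells cut by finitely many hyperplanes $\{x_r=\text{const}\}$.

If $w=\sum_z\sum_j\alpha_z(j)D_{zj}$, then crossing $H$ only affects the arms under which $s$ and $t$ tie for best. Hence
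$$\Delta_Hw(x)=\sum_{z:\ z(s)-z(t)=c}\bigl(\alpha_z(t)-\alpha_z(s)\bigr)\prod_{r\ne s,t}\mathbf 1\bigl(x_r<z(s)-z(r)\bigr),\tag{A.1}$$
which is a grid function.

**Lemma 2.** *A weight that has no jump across any wall involving treatment $0$ is constant.*

*Proof.* Almost every line parallel to $e_0$ meets only walls that involve $0$, and meets them one at a time. The weight is constant along such a line. For $u_0$ large, it equals $w(0,\dots,0)$. ∎

**Proof of Lemma 1.** (i) Sufficiency follows by taking expectations. Conversely, let $w$ be a weight of $\mathcal Z$ that is not of the stated form, and consider the elemental groups $C$ of $\mathcal Z\cup\mathcal Z'$. They are open, so they have positive probability. There is a vector $(\eta_C)$ that is orthogonal to every $D_{zt}$ with $z\in\mathcal Z'$ and $t\in\mathcal T$, and hence to $1$, but not to $w$.

Take any density of $u$ with full support, and multiply it by $1+\varepsilon\eta_C/\Pr(C)$ on each $C$. For small $\varepsilon$ this gives a density with full support, the same propensity scores, and a different $\mathbb E\,w$. If outcomes are independent of $u$, the data are unchanged.

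(ii) Suppose that a finite sum $\sum_z\sum_{t\ne0}\alpha_z(t)D_{zt}$ is constant. Apply (A.1) to a $\{0,t\}$-wall. Distinct arms in the sum give distinct orthants $\{x<y\}$. The indicators of distinct orthants are linearly independent: evaluate a combination just below a corner $y$ that is maximal among those with non-zero coefficients. Hence all $\alpha_z(t)$ vanish. ∎

Since $\sum_tD_{zt}=1$, an arm $z$ is required for $\sum_z\sum_{t\in\mathcal T}\alpha_z(t)D_{zt}$ if and only if $\alpha_z(\cdot)$ is not constant.

**Proof of Proposition 1.** *Sufficiency.* Let $H=\{u_t-u_0=c\}$ be a wall of $\mathcal Z$. The $\{0,r\}$- and $\{t,r\}$-walls of $\mathcal Z$, for $r\ne0,t$, cut a grid on $H$. We first show that $\Delta_Hw$ is constant on each cell of this grid.

Inside a cell, the jump can only change across an $\{r,r'\}$-wall with $r,r'\notin\{0,t\}$. Cross that wall at a point $u$ that lies on no third wall. Let $\mathcal Z_1$ be the set of arms under which $0$ and $t$ tie for best at $u$, and $\mathcal Z_2$ the set under which $r$ and $r'$ do. As there is no third wall, these sets are disjoint and every other arm has a unique best treatment. If either set is empty, the jump does not change. Otherwise the four response-vectors around $u$ form a swap, and the jump does not change by (2.1).

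When some $x_r$ is large, no arm leads to $0$ or $t$, and the jump is zero. Thus $\Delta_Hw$ is a grid function that vanishes on every cell that is unbounded above. It is therefore a finite sum $\sum_y\kappa_H(y)\mathbf 1(x<y)$.

To each pair $(H,y)$ associate the arm $v$ with $v(0)=0$, $v(t)=-c$ and $v(r)=-y_r$. By (A.1), $D_{vt}$ has jump $\mathbf 1(x<y)$ across $H$, and no jump across any other wall involving $0$. Subtract $\kappa_H(y)D_{vt}$ from $w$ for all $t$, $H$ and $y$. The remainder is constant by Lemma 2, so $w$ is recoverable.

*Necessity.* Let $w$ be recoverable, and take a swap. Let $\Omega$ be the open set of $u$ at which all best treatments lie in $\{s,t\}$ under each $z\in\mathcal Z_1$, in $\{s',t'\}$ under each $z\in\mathcal Z_2$, and in $\{R(z)\}$ under each other $z\in\mathcal Z$. Let $c_1<\dots<c_m$ be the values of $z(s)-z(t)$ on $\mathcal Z_1$, and let $H_j=\{u_t-u_s=c_j\}$. On $\Omega$, the response-vector depends only on $u_t-u_s$ and $u_{t'}-u_{s'}$.

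Join any two points $u$ and $u'$ by the path $\lambda\mapsto\max(u,u'+\lambda\mathbf 1)$, where the maximum is taken coordinatewise. Under any arm, a best treatment on this path is best at $u$ or at $u'$. If both points lie on a wall, so does the path. Hence each $H_j\cap\Omega$ is connected.

On $H_j\cap\Omega$, the jump of $w$ is a step function of $x_{t'}-x_{s'}$. By Lemma 1 and (A.1), it is also a grid function. It is therefore locally constant outside a finite union of affine sets of codimension two in $H_j$. Removing these sets does not disconnect $H_j\cap\Omega$, so the jump equals a constant $\gamma_j$ there.

The path from a point of $C_R$ to a point of $C_{R_1}$ stays in $\Omega$, keeps the choice $s'$ on $\mathcal Z_2$, and meets every $H_j$. So $\gamma_j$ is the change in $w$ when the arms of $\mathcal Z_1$ with threshold $c_j$ switch to $t$, those with lower thresholds having already switched, while $\mathcal Z_2$ stays at $s'$. Summing gives $w(R_1)-w(R)=\sum_j\gamma_j$. The path from $C_{R_2}$ to $C_{R_{12}}$ gives $w(R_{12})-w(R_2)=\sum_j\gamma_j$ in the same way. This proves (2.1). ∎

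**Proof of Proposition 2.** *The formula.* Up to ties, $T_i(a+\delta_te_t)=t$ if and only if $u_t+a(t)+\delta_t\ge\max_s(u_s+a(s))$. The union of these events over $t\in S$ is $\{T_i(a+\delta_S)\in S\}$. Inclusion–exclusion gives (2.2).

If all subsidies are positive, the arms in (2.2) are distinct, and only $S=\mathcal T$ has a constant coefficient vector. If $\delta_\tau=0$, the terms for $S\not\ni\tau$ and $S\cup\{\tau\}$ combine into $(-1)^{|S|}P(\tau|a+\delta_S)$. In both cases the required arms are as stated.

*Necessity.* Let $C$ be a recoverable pattern group, and let $A$ be the set of treatments in its pattern. For $s\in\mathcal T$ and $t\in A$, the number $c_{st}=\sup_C(u_s-u_t)$ is finite. The closure of $C$ is
$$\bar C=\{u:\ u_s-u_t\le c_{st}\text{ for all }s\in\mathcal T,\ t\in A\}.$$
We have $c_{tt}=0$, and the triangle inequality $c_{st}\le c_{sr}+c_{rt}$ holds for $r,t\in A$. We claim that
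$$c_{st}+c_{s't'}\ \ge\ c_{st'}+c_{s't}\qquad\text{for distinct }s,s',t,t'\text{ with }t,t'\in A.\tag{A.2}$$

Suppose first that $F=\{u\in\bar C:u_s-u_t=c_{st}\}$ is a facet. The jump of $\mathbf 1_C$ across its wall is $\pm\mathbf 1_F$, and it is a grid function by (A.1). Since $F$ is convex, it is a product of intervals in the coordinates $u_r-u_t$, $r\ne s,t$.

By the triangle inequality, $F$ contains two points $p$ and $q$ defined as follows:

- $p_j=c_{jt}$ for all $j$;
- $q_s=0$, $q_j=-c_{sj}$ for $j\in A$, and all other $q_j$ are very negative.

Being a product, $F$ contains a point $u$ with $u_{s'}-u_t=c_{s't}$, as at $p$, and $u_{t'}-u_t=c_{st}-c_{st'}$, as at $q$. The constraint $u_{s'}-u_{t'}\le c_{s't'}$ at this point is (A.2).

Suppose now that $(s,t)$ does not define a facet. Draw an arc of length $c_{jk}$ from $j$ to $k$ for each pair $(j,k)$ that does. By linear programming duality, $c_{st}$ is the length of a shortest path from $s$ to $t$. The last arc $(r,t)$ of this path has $r\in A$ and $c_{st}\ge c_{sr}+c_{rt}$. Moreover,
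$$c_{rt}+c_{s't'}\ge c_{rt'}+c_{s't}.$$
This is the facet case if $r\notin\{s',t'\}$, an identity if $r=s'$, and the triangle inequality if $r=t'$. Adding $c_{sr}$ to both sides and using $c_{sr}+c_{rt'}\ge c_{st'}$ proves (A.2).

Exchanging $s$ and $s'$ shows that (A.2) is an equality. So for distinct $t,t'\in A$, the difference $\beta_{tt'}=c_{st}-c_{st'}$ does not depend on $s\notin\{t,t'\}$. Given distinct $t,t',t''\in A$, we can use one $s$ for all three pairs, because $J\ge4$. This gives $\beta_{tt'}+\beta_{t't''}=\beta_{tt''}$. Hence $\beta_{tt'}=b_t-b_{t'}$ for some numbers $(b_t)_{t\in A}$.

Define $a(s)=b_t-c_{st}$ for any $t\in A\setminus\{s\}$, and $a(s)=b_s$ if $A=\{s\}$. Let $\delta_t=b_t-a(t)$. If $|A|\ge2$, take $t'\in A\setminus\{t\}$ and $s\notin\{t,t'\}$. Then $c_{st'}\le c_{st}+c_{tt'}$ reads $\delta_t\ge0$. Since $C$ is open, $\delta_t+\delta_{t'}=c_{tt'}+c_{t't}>0$, so at most one subsidy is zero.

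The constraints of $\bar C$ now read $u_s+a(s)\le u_t+a(t)+\delta_t$ for $t\in A$ and $s\ne t$. Thus $C=G(a,\delta,A)$. ∎

The last three paragraphs also apply when $J=3$ and $|A|\le2$, so such pattern groups are joint compliers too.

**Proof of Proposition 3.** There are no swaps, so every weight is recoverable by Proposition 1. We show that $\mathbf 1_C$ and $\sum_v\sigma_vD_{vt_v}$ have the same jumps.

Each term of the sum jumps only across the walls of the two sides at its corner. Take a side on an $\{s,t\}$-wall, labeled so that $u_t-u_s$ is larger in $C$ than on the wall, and let $r$ be the third treatment. The side is an interval in $x_r$. It is bounded above, since jumps vanish for large $x_r$.

Near its upper end, $C$ contains the ranking $t\succ s\succ r$. Either this is the only ranking, and $(t_v,\sigma_v)=(s,-1)$; or $C$ also contains $t\succ r\succ s$, and $(t_v,\sigma_v)=(t,1)$. In both cases, (A.1) gives a jump of $+1$ below this end.

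Near the lower end, if there is one, $C$ contains $r\succ t\succ s$. Either this is the only ranking, and $(t_v,\sigma_v)=(t,-1)$; or $C$ also contains $t\succ r\succ s$, and $(t_v,\sigma_v)=(s,1)$. In both cases the jump is $-1$ below this end.

The total is the indicator of the side, which is the jump of $\mathbf 1_C$. By Lemma 2, the two functions differ by a constant. Letting $u_0\to\infty$ gives $k$. ∎

## Appendix B: Proofs for Section 3

We start with four facts about arms $z$ and $z'$. Let $d=z'-z$.

**(F1)** For $j\ne k$, the group $\{T_i(z)=j,\,T_i(z')=k\}$ is non-empty if and only if $d(k)>d(j)$. Necessity follows by adding the two choice inequalities. For sufficiency, make all other $u_r$ very negative.

**(F2)** Two arms have a common parent if and only if $d$ has a representative $\langle d\rangle$, modulo constants, with at most one positive and at most one negative coordinate. Equivalently, the second smallest and second largest coordinates of $d$ are equal. This representative is unique, since it sets these coordinates to zero.

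If $\langle d\rangle$ has at most one non-zero coordinate, one arm is a parent of the other. Otherwise $\langle d\rangle=be_s-b'e_t$ with $b,b'>0$. By the uniqueness of $\langle d\rangle$, the only common parent is then $z+be_s$.

**(F3)** For any non-empty finite set $S$ of arms, $\prod_{z\in S}D_{zt}=D_{vt}$, where $v(r)=\max_{z\in S}(z(r)-z(t))$. By Lemma 1, a design identifies this product if and only if it contains $v$.

**(F4)** If $z$ and $z'$ have a common parent, then any design that contains them and identifies the groups of $\{z,z'\}$ contains a common parent. Indeed, if $\langle d\rangle=be_s-b'e_t$ with $b,b'>0$, then applying (F3) to a third treatment gives $v=z+be_s$.

**Proof of Proposition 4.** (i) Suppose that $\mathcal Z$ has a swap, and take $z\in\mathcal Z_1$ and $z'\in\mathcal Z_2$. By (F1), $d(s')$ and $d(t')$ both exceed $d(s)$ and $d(t)$. By (F2), these two arms have no common parent. So if every pair has a common parent, there is no swap, and Proposition 1 applies.

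Conversely, suppose that $z$ and $z'$ have no common parent. Let $s,t$ index the two smallest coordinates of $d$, and $s',t'$ the two largest. By (F1) and (F2), the vectors $(s,s')$, $(t,s')$, $(s,t')$ and $(t,t')$ form a swap of $\{z,z'\}$. So $\{T_i(z)=s,\,T_i(z')=s'\}$ is not recoverable, and neither is at least one of the elemental groups that it contains.

(ii) The three kinds of design satisfy the condition in (F2). Conversely, suppose that all pairs satisfy it. For any three arms, $\langle z'-z\rangle+\langle z''-z'\rangle+\langle z-z''\rangle$ is a constant vector with at most three positive and at most three negative coordinates. Since $J\ge4$, it is zero. We can therefore choose representatives of the arms so that
$$\text{every difference }z'-z\text{ has at most one positive coordinate.}\tag{B.1}$$

If at most two coordinates $s,t$ vary over $\mathcal Z$, ordering the arms by $z(s)-z(t)$ shows that the design is a see-saw.

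Suppose that at least three coordinates vary. A *level set* of coordinate $t$ is a non-empty proper subset of $\mathcal Z$ of the form $\{z:z(t)>\theta\}$. Two level sets of different coordinates are disjoint or cover $\mathcal Z$. Otherwise an arm in both and an arm in neither would violate (B.1).

Let $L,L',L''$ be level sets of three different coordinates, with $L\cap L'=\emptyset$. If $L$ and $L''$ covered $\mathcal Z$, we would have $L'\subset L''$. Then $L'$ and $L''$ would neither be disjoint nor cover $\mathcal Z$. Hence $L\cap L''=\emptyset$.

So a disjoint pair remains disjoint when one member is replaced by a level set of a third coordinate. Two such steps replace a member by any level set of its own coordinate, so every pair of level sets of different coordinates can be reached. It follows that all such pairs are disjoint, or all cover $\mathcal Z$.

In the first case, each arm exceeds the coordinatewise minimum of the design in at most one coordinate, which is encouragement. In the second case, each arm falls short of the coordinatewise maximum in at most one coordinate, which is discouragement.

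(iii) The condition in (F2) is vacuous when $J=3$. The parents are necessary by (F4).

For sufficiency, let $v$ be a corner of an elemental group of $\mathcal Z$. On each side that meets there, two treatments tie for best under some arm of $\mathcal Z$. So at $u=-v$, treatments $s,t$ tie for best under some $z$, and $s,r$ tie for best under some $z'$. This means that $z=v-be_r$ and $z'=v-b'e_t$ with $b,b'\ge0$. If $b$ or $b'$ is zero, then $v\in\mathcal Z$. Otherwise $v$ is the only common parent of $z$ and $z'$. In both cases $v\in\mathcal Z'$, and Proposition 3 applies. ∎

**Proof of Proposition 5.** The weights of $\mathcal Z$ form a vector space whose dimension is the number of elemental groups. By Lemma 1, those that $\mathcal Z$ identifies form a subspace of dimension $|\mathcal Z|(J-1)+1$. So (i) and (ii) are equivalent.

Proposition 4(i) and (F4) show that (i) implies (iii). When $J=3$, the converse is Proposition 4(iii).

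Let $J\ge4$, assume (iii), and choose representatives as in (B.1). By (F2), the design contains the coordinatewise maximum of any two of its arms. It therefore contains the maximum $p$ of all of them. By (B.1), every arm differs from $p$ in at most one coordinate. This gives (iv).

Finally assume (iv), with parent $p$. An observation who takes $t$ under $p$ keeps it when another treatment is lowered. Let the arms that lower $t$ be $p-b_je_t$, with $0=b_0<\dots<b_k$. Along these arms she switches at most once, to her second-best treatment under $p$. Those who never switch have mass $P(t|p-b_ke_t)$. Those who switch to $s$ at step $j$ have mass $P(s|p-b_je_t)-P(s|p-b_{j-1}e_t)$. These are all the elemental groups, so (i) holds. ∎

**Proof of Proposition 6.** The formulas are special cases of Propositions 2 and 3. Conversely, let $C$ be identified, and let $A$ be the set of treatments that it takes.

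*Case 1: $J\ge4$ or $|A|\le2$.* Then $C=G(a,\delta,A)$, and $\mathcal Z$ contains its required arms. Suppose that two subsidies $\delta_t$ and $\delta_{t'}$ are positive, so that $a+\delta_{\{t,t'\}}\in\mathcal Z$.

For $j\in A$, set $u_j=-a(j)-\delta_j+\varepsilon_j$, where $0<\varepsilon_j<\delta_j$ if $\delta_j>0$ and $\varepsilon_j=0$ otherwise. Make the other coordinates very negative. All such points lie in $C$. Under $a+\delta_{\{t,t'\}}$, they choose $t$ if $\varepsilon_t>\varepsilon_{t'}$ and $t'$ if $\varepsilon_t<\varepsilon_{t'}$. This is impossible, as $C$ is elemental.

So at most one subsidy is positive and at most one is zero. This gives (a) or (b).

*Case 2: $J=3$ and $A=\mathcal T$.* Then $C$ is a bounded polygon, and its corners belong to $\mathcal Z$ by Proposition 3. Define $c_{st}$ as in the proof of Proposition 2.

For each $s$, the point $(-c_{sj})_j$ maximizes both differences $u_s-u_j$ over $\bar C$, so it is a corner. Under the corresponding arm, all members of $C$ rank $s$ last. As $C$ is elemental, they also agree on the best treatment $j$, and hence on the whole ranking. The constraint $u_s-u_j\le c_{sj}$ then binds only at the corner.

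Each $s$ thus contributes at most one side of the form $u_s-u_k\le c_{sk}$. Since $C$ is bounded, every treatment must appear in the role of $k$. So $C$ is a triangle whose three constraints form a cycle. After relabeling, there are an arm $z$ and a $\delta>0$ such that
$$C=\{u_s+z(s)>u_r+z(r)>u_t+z(t)>u_s+z(s)-\delta\}.$$
Its corners are $z$, $z+\delta e_t$ and $z+\delta(e_t+e_r)$, which gives (c).

*Average outcomes.* As in Goff (2024), $\mathbb E(Y_i(j)|C)$ is identified if and only if $\mathbf 1_C$ is a linear combination of the $D_{zj}$, $z\in\mathcal Z$. Sufficiency follows by taking expectations. For necessity, take $\eta$ orthogonal to these functions but not to $\mathbf 1_C$. Let $Y_i(j)$ be binary, with mean $\frac12+\varepsilon\eta_R/\Pr(C_R)$ on each $C_R$. The data do not depend on $\varepsilon$, while the average does.

If $\mathbf 1_C$ is such a combination, then $C$ is identified, and by (A.1) all its facets involve $j$. This holds only for $j=s$ in (a) and (b), and never in (c). In (a) and (b), $\mathbf 1_C$ equals $D_{zs}$ and $D_{zs}-D_{z's}$ respectively. ∎

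**Proof of Proposition 7.** (i) Apply (F3) with $t=0$ and $S=\mathcal Z$.

(ii) The full compliers are $G(a,\delta,\mathcal T^*\cup\{0\})$ with $\delta_0=0$. By Proposition 2, they require all the stated arms.

Conversely, an observation who takes $\tau$ under $a$ takes $\tau$ or $t$ under $a+\delta_te_t$. The indicator of an elemental group is therefore $D_{a\tau}$ times a product, over $t\in\mathcal T^*\setminus\{\tau\}$, of factors $D_{a+\delta_te_t,\tau}$ or $1-D_{a+\delta_te_t,\tau}$. Expanding and using (F3) gives a combination of the $D_{a+\delta_S,\tau}$.

(iii) Write $(x,y)$ for the arm $a+xe_1+ye_2$. For $x,y>0$, the only common parent of $(x,0)$ and $(0,y)$ is $(x,y)$. The only common parent of $(0,0)$ and $(x,y)$ is $(x-y,0)$ if $x>y$, and $(0,y-x)$ if $y>x$.

By Proposition 5, a design that contains Example 1 and identifies its own groups must therefore contain every step of Euclid's subtractive algorithm started at $(\delta_1,\delta_2)$. If the ratio is irrational, this requires infinitely many arms.

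Otherwise the design contains $(g,0)$ and $(0,g)$, where $\delta_1=mg$ and $\delta_2=ng$. Subtracting $g$ repeatedly gives all $(jg,0)$ with $0\le j\le m$ and all $(0,kg)$ with $0\le k\le n$. Taking parents gives all $(jg,kg)$.

It remains to check that this grid satisfies Proposition 5(iii). Let two of its points $z$ and $z'$ differ by $(x,y)$. If $xy\le0$, their coordinatewise maximum is a common parent. Otherwise we may assume by symmetry that $x\ge y>0$, and $z+(x-y,0)$ is a common parent. Both points lie in the grid. ∎

**Proof of Proposition 8.** The indicator of a $t$-block $B$ is $\prod_{z\in S}D_{zt}\prod_{z\notin S}(1-D_{zt})$ for some non-empty $S\subset\mathcal Z$. Expand this product. Each term is a weight of $\mathcal Z$, so it is identified. By (F3), it equals $\pm D_{vt}$ for some $v\in\mathcal Z$. Thus $\mathbf 1_B=\sum_{z\in\mathcal Z}\gamma_zD_{zt}$ with known coefficients, and
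$$\Pr(Y_i(t)\le y,\ i\in B)=\sum_z\gamma_z\Pr(Y_i\le y,\ T_i=t\mid Z_i=z).$$
This identifies $Q_{tB}$. The fraction $\lambda_B$ is identified by assumption. The total of $Y_i(t)$ on $C\cap B$ lies between its totals on the lowest and on the highest fraction $\lambda_B$ of the block. So the bounds are valid.

To attain $\underline\mu_t$, keep the distribution of $u$. On each $t$-block $B$, set $Y_i(t)=Q_{tB}(V_{it})$, where $V_{it}$ is uniform on $(0,\lambda_B)$ in $C\cap B$ and uniform on $(\lambda_B,1)$ in $B\setminus C$. Giving $C\cap B$ the top ranks instead attains $\overline\mu_t$. Each event $\{T_i(z)=t\}$ is a union of $t$-blocks, so the data are unchanged.

The constructions for $s$ and for $t$ can be chosen separately, so both endpoints are attained. Mixing the two resulting populations gives every value in between. ∎
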